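# Exact high-gain convergence thresholds for a multiple line observer and its cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manhattan World line observer of Mateus, Lima and Miraldo comes with a convergence guarantee only for a camera that never approaches a line. With lines in all three directions, no persistently exciting motion in a bounded room satisfies this condition. This paper determines how much of the guarantee survives without it. We consider all persistently exciting motions with speed at most $V$ and depth in a given compact range, and let the gains grow with the damping ratio $\zeta=k_\tau/(2V\sqrt{k_\chi})$ fixed.

First, with the measured states initialized exactly, we find in closed form the initial depth errors that converge for every such motion. Outside that set, some motion makes the estimate escape in finite time. Then, we clamp the depth estimate to an interval that strictly contains the depth range, and feed the observer with any convergent velocity estimate. This cascade converges globally if the overshoot $e^{-\pi\zeta/\sqrt{1-\zeta^2}}$ is below the ratio of the geometric to the arithmetic mean of the interval's endpoints. If it is above, some motion inside the interval traps the error in an oscillation. The counterexamples depend on the gain, and the cases of equality are left open.

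## I. Introduction

A moving camera can recover the depth of a feature from its image motion and the camera velocity. A widely used nonlinear observer for this task estimates the inverse depth. It was proposed in [2], where local convergence under persistence of excitation is obtained by a perturbation argument. Its error is interpreted and tuned as a damped second-order system in [3]. Versions for lines are presented in [4]. Mateus, Lima and Miraldo [1] extend it to $N$ lines in a Manhattan World, and place it in cascade with the velocity observer of [5].

A limitation of this observer is that the inverse depth has quadratic dynamics. To handle large errors, Rodrigues et al. [6] constrain the camera motion so that the quadratic term has a favorable sign. Both theorems of [1] rely on the same condition, which forbids approaching any line. Failures do occur: [1] reports divergence in 11.4% of its noiseless trials.

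One remedy is to change the observer, and globally convergent designs are presented in [7], [8]. Another is to project the estimate onto known depth bounds, as in [9]. For the observer of [1], to our knowledge, only sufficient conditions have been published. They do not say which initial errors are safe when the camera is free to approach, or whether high gain and projection make all of them safe.

This work answers both questions for large gains, with matching proofs and counterexamples (Theorems 1 and 2). The obstruction is overshoot. A short sideways move reverses the sign of the inverse-depth error and shrinks it by a fixed factor. Changing depth between two such moves can more than restore the loss. Raising the gains at a fixed damping ratio makes the moves shorter but leaves the factor unchanged.

To show that no motion does worse, we adapt the worst-trajectory method for planar switched linear systems [10], [11]. The function $G$ below is a first integral in the spirit of [10]. The additional work is to combine it with a nonlinear invariant of the depth dynamics, and with the projection.

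## II. Background

This section recalls the observer and defines the motions considered.

### A. Line dynamics and observer

In [1], a line is described by its inverse depth $\chi=1/l$ and a measured unit vector $\tau=(\cos\theta,\sin\theta)$, its moment in the Manhattan frame. The pair $(l,\theta)$ gives polar coordinates of the camera about the line. The dynamics are

$$\dot\tau=b\chi,\qquad \dot\chi=a\chi^2. \tag{1}$$

Here $a=-\dot l$ is the approach speed, and $b=s\tau^\perp$, where $s=l\dot\theta$ is the sideways speed. In the notation of [1], $a=\mathbf X^T\nu_c$ and $b=\mathbf T^T\nu_c$. Both are computed from the image and the camera velocity $\nu$, and $a^2+|b|^2\le|\nu|^2$.

With gains $k_\tau=k$ and $k_\chi=g^2$, the observer is

$$\dot{\hat\tau}=b\hat\chi+k(\tau-\hat\tau),\qquad \dot{\hat\chi}=a\hat\chi^2+g^2b^T(\tau-\hat\tau)+p. \tag{2}$$

The observer of [1] has $p=0$. Its orientation error decays on its own, and its $N$ line errors are decoupled. We thus study one line. The convergence results then apply to all $N$ lines, with gains independent of $N$. The counterexamples concern one chosen line.

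**Assumption 1.** Constants $V>0$ and $0<l_{\min}<l_{\max}$ are given. The velocity $\nu$, expressed in the Manhattan frame, is Lipschitz, with $|\nu|\le V$ and $l_{\min}\le l\le l_{\max}$. There are $T,\mu>0$ such that $\int_t^{t+T}|b|^2\ge\mu$ for all $t$.

We call such a motion *admissible*. The Lipschitz constant, $T$ and $\mu$ may depend on the motion. As in the theorems of [1], the field of view is not modeled.

We fix the damping ratio at full speed, $\zeta>0$, and define the overshoot $q$:

$$k=2\zeta Vg,\qquad q=\begin{cases}e^{-\pi\zeta/\sqrt{1-\zeta^2}},&\zeta<1,\\ 0,&\zeta\ge1.\end{cases}$$

We read $1/q=\infty$ when $q=0$.

### B. The clamped observer

Let $0<L_{\min}<l_{\min}$ and $L_{\max}>l_{\max}$. The *clamped* observer keeps $\hat\chi$ in $[1/L_{\max},1/L_{\min}]$. Its term $p$ cancels the rest of $\dot{\hat\chi}$ when that points outward at an endpoint, and is zero otherwise. Hence, almost everywhere,

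$$p\le0\ \text{ if }\hat\chi>1/L_{\max},\qquad p\ge0\ \text{ if }\hat\chi<1/L_{\min}. \tag{3}$$

This projected equation has absolutely continuous solutions for all $t\ge0$. Any two satisfy $(\hat\chi_1-\hat\chi_2)(p_1-p_2)\le0$. Thus Gronwall's inequality gives uniqueness, and continuous dependence on the initial state and on the coefficients in $L^1$, as for an ordinary differential equation.

## III. Line Errors in Manhattan World

This section shows why the sign condition has to be dropped, and then derives the form of the error dynamics used in the proofs.

### A. The sign condition

The theorems of [1] require $a\le0$ for every line at all times.

**Proposition 1.** *Consider three lines, one in each Manhattan direction. No motion is admissible for all three and has $a\le0$ for all three at all times.*

*Proof.* For such a motion, the depths are nondecreasing and bounded, so they converge. The camera path is bounded, and its limit set is connected and lies on three cylinders. Their equations have leading forms $X_2^2+X_3^2$, $X_1^2+X_3^2$ and $X_1^2+X_2^2$. These forms have no common nonzero complex root, so the cylinders meet in finitely many points. Hence the camera position converges. Barbalat's lemma gives $\nu\to0$, which contradicts the excitation. ∎

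### B. Error dynamics in polar form

Let $x=\chi-\hat\chi$ and $y=g(\tau-\hat\tau)$. Then

$$\dot x=a(2\chi-x)x-g\,b^Ty-p,\qquad \dot y=g\,bx-ky. \tag{4}$$

Write the range of $\chi$ as $[\chi_{\min},\chi_{\max}]=[\bar\chi-h,\bar\chi+h]$, and let $\delta=\chi-\bar\chi$. For the clamped observer, let $m>0$ be the distance from this range to the clamp's endpoints. By (3), $px\ge0$, and $|x|\ge m$ whenever $p\ne0$.

A zero error remains zero. For a nonzero error, define

$$R=\sqrt{x^2+|y|^2},\qquad c=\frac xR,\qquad u=\frac yR,\qquad S=|u|=\sqrt{1-c^2},\qquad P=\frac{\chi^2}R,$$

and let $K=k+a(2\chi-x)$. Differentiating and using (4) yields

$$\begin{aligned}
\dot R/R&=-kS^2+a(2\chi-x)c^2-cp/R,\\
\dot P&=c\,\dot\delta+KS^2P+cPp/R,\\
\dot c&=KcS^2-g\,b^Tu-S^2p/R,\\
\dot u&=gc\,b-(Kc^2-cp/R)\,u.
\end{aligned} \tag{5}$$

Convergence means $P\to\infty$. If $R\le R_0$, then

$$|K-k|\le V(2\chi_{\max}+R_0),\qquad |\dot\delta|\le V\chi^2\le VR_0P. \tag{6}$$

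**Lemma 1.** *Suppose that $0<R\le R_0$ on a time interval of an admissible motion. There are $\varepsilon,C>0$ such that $\int S^2\ge\varepsilon\Delta-C$ on every subinterval of length $\Delta$.*

*Proof.* The signals $K$, $b$, $\dot b$ and $p/R$ are bounded. By (5),

$$\tfrac{d}{dt}(c\,b^Tu)=gc^2|b|^2+O(S)=g|b|^2+O(S).$$

Integrating, and using the excitation and the Cauchy–Schwarz inequality, gives $g\mu\Delta/T-C_1\le C_2(\Delta\int S^2)^{1/2}$. The claim follows. ∎

### C. Sign changes of the error

Fix $R_0>0$ and $1<Q_0<1/q$. For $0<\zeta_0<\min(\zeta,1)$ and $0<c_0<1$, define

$$G(c)=\exp\int_{-c_0}^{c}\frac{2\zeta_0\sqrt{1-w^2}}{1-2\zeta_0w\sqrt{1-w^2}}\,dw,\qquad Q=G(c_0).$$

With $w=\cos\varphi$, the integral over $[-1,1]$ is

$$\int_0^\pi\frac{\zeta_0(1-\cos2\varphi)}{1-\zeta_0\sin2\varphi}\,d\varphi=\frac{\pi\zeta_0}{\sqrt{1-\zeta_0^2}}.$$

We can therefore choose $\zeta_0$ so that $Q>Q_0$ for every $c_0$ close enough to $1$. Fix such a pair.

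A *crossing of sign* $\sigma=\pm1$ is an interval $[t_1,t_2]$ with $\sigma c(t_1)=c_0$, $\sigma c(t_2)=-c_0$, and $|c|<c_0$ in between. By continuity, crossings are locally finite and alternate in sign. We have $\sigma c\ge-c_0$ in the gap that precedes a crossing of sign $\sigma$, and in the gap that follows one of sign $-\sigma$. On an interval that contains no crossing, this inequality holds throughout for at least one $\sigma$.

**Lemma 2.** *There is $g_0$, independent of the admissible motion, such that for $g\ge g_0$ the following hold almost everywhere on any interval where $0<R\le R_0$, with or without the clamp.*

*(a) If $\sigma c\ge-c_0$, then $\frac d{dt}(P-\sigma\delta)\ge S^2P$.*

*(b) On a crossing of sign $\sigma$, $\frac d{dt}\big(PG(\sigma c)+\sigma\delta\big)\ge S^2PG(\sigma c)$.*

*Proof.* Since $\zeta>\zeta_0$, (6) shows that for large $g$

$$K-2\zeta_0Vg\ \ge\ 2+\frac{4VR_0}{1-c_0^2}. \tag{7}$$

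(a) We have $|c-\sigma|=S^2/(1+\sigma c)\le S^2/(1-c_0)$ and $cp\ge0$. By (5)–(7),

$$\tfrac d{dt}(P-\sigma\delta)\ge S^2P\Big(K-\frac{VR_0}{1-c_0}\Big)\ge S^2P.$$

(b) Take $\sigma=1$. The other case follows by changing the signs of $c,u,p,\delta$ and exchanging the clamp's endpoints.

We first show that $p\le0$ inside the crossing. With the clamp, $x\le d:=\chi-1/L_{\max}$, and $p>0$ requires $x=d$. On the crossing,

$$\frac{\dot R}R-\frac{\dot d}d\le-k(1-c_0^2)+V(2\chi_{\max}+R_0)+\frac{V\chi_{\max}^2}m,$$

which is negative for large $g$. At the start, $c_0R=x\le d$. Afterwards, $x\le c_0R<d$, as claimed.

Now let $H=G/(1-2\zeta_0cS)$. Then $G'=2\zeta_0SH$ and $G+cG'=H\ge G/2$. By (5),

$$\tfrac d{dt}(PG+\delta)=(cG+1)\dot\delta+PH\big(KS^2-2\zeta_0gS\,b^Tu\big)+\frac{Pp}R\,(cG-S^2G').$$

The last term is nonnegative, because $p\le0$, and $p<0$ implies $c<0$. On the crossing, $G\ge1$ and $S^2\ge1-c_0^2$. Using (6), (7) and $|b^Tu|\le VS$, the remaining terms are at least

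$$S^2PG\Big(\frac{K-2\zeta_0Vg}2-\frac{2VR_0}{1-c_0^2}\Big)\ge S^2PG.\qquad∎$$

### D. Two maneuvers

The counterexamples are best described in the coordinate

$$z=\frac{\chi^2}x-\delta=\frac1{\hat l-l}+\bar\chi,\qquad \hat l=1/\hat\chi. \tag{8}$$

They are built from two maneuvers in the plane normal to the line, with constant camera attitude.

A *leg* has $s=0$, $|a|=V$, and a positive length independent of $g$. Here $y$ decays as $e^{-kt}$, and $\hat\chi$ evolves independently of $y$ and $g$. While $p=0$, (4) gives $\dot z=0$. Thus $x=\chi^2/(z+\delta)$ escapes if $\delta$ reaches $-z$.

An *arc*, defined for $\zeta<1$, has $a=0$, $s=V$, and duration $\pi/(Vg\sqrt{1-\zeta^2})$. The vector $e=\tau^\perp$ turns by $O(1/g)$. In the time $r=Vgt$, while $p=0$, (4) reads

$$dx/dr=-e^Ty,\qquad dy/dr=ex-2\zeta y.$$

As $g\to\infty$, the solutions converge to those with constant $e$, uniformly over bounded initial states. The same holds with the clamp. Starting from $(x_0,0)$, the unclamped limit solves $x''+2\zeta x'+x=0$ for half a period. So $x$ moves monotonically to $-qx_0$, and $y$ returns to $0$. In the limit, an arc acts as

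$$z+\delta\ \longmapsto\ -(z+\delta)/q. \tag{9}$$

A sequence of maneuvers is made admissible by *smoothing*, with $g$ fixed. Replace the pair of functions $(l,s)$ by its average over the preceding $\eta$ seconds, extending it to negative times by rest or by periodicity. Then take the convex combination, with weight $\eta$, with the constant pair $(l(0),V)$. The constraints $l_{\min}\le l\le l_{\max}$ and $\dot l^2+s^2\le V^2$ are convex, so they are preserved. The new velocity is Lipschitz and has $|b|\ge\eta V$. It converges to the old one in $L^1$ on bounded intervals as $\eta\to0$.

## IV. Region of Attraction for Multiple Lines

Let us consider the observer of [1] without the clamp. As in the experiments of [1], the measured state is initialized exactly. Define

$$Z^*=h\,\frac{1+q}{1-q}.$$

**Theorem 1.** *Fix $V$, $\zeta$, the depth range, and an initial state with $\hat\tau(0)=\tau(0)$ and $\hat\chi(0)\ne\chi(0)$. Let $p=0$.*

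1. *If $|z(0)|>Z^*$, then for all sufficiently large $g$ the error converges exponentially along every admissible motion. The required gain depends only on $V$, $\zeta$, the depth range and $|z(0)|$. The rate may depend on the motion.*
2. *If $|z(0)|<Z^*$, then for each sufficiently large $g$ there is an admissible motion, with $\inf_t|b|>0$, along which $\hat\chi$ escapes in finite time.*

*Proof of 1.* Let $Z=|z(0)|$. Choose $1<Q_0<1/q$ with $Z\ge h(Q_0+1)/(Q_0-1)$, set $R_0=2\chi_{\max}^2/(Z-h)$, and apply Lemma 2.

Initially $c=\sigma$ for some sign $\sigma$. Since $z+\delta=\chi^2/x$ and $Z>h$, the number $z(0)$ also has sign $\sigma$. Hence $P-\sigma\delta=Z$ at time $0$, and $R(0)\le R_0/2$.

Consider any interval $[0,t]$ on which $0<R\le R_0$, and the crossings that it contains. Define

$$W=\begin{cases}P-\sigma\delta&\text{in a gap between crossings},\\ PG(\sigma c)+\sigma\delta&\text{on a crossing},\end{cases}$$

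where $\sigma$ is reversed at the end of each crossing. By Lemma 2, $\dot W\ge0$ and $\dot W\ge S^2(W-h)$ on each piece.

At the end of a crossing, $W$ is continuous, because $G(-c_0)=1$. At the start of one, it jumps by

$$(Q-1)P+2\sigma\delta=(Q-1)W+(Q+1)\sigma\delta,$$

which is nonnegative when $W\ge Z$. By induction over the pieces, $W\ge Z$ throughout, and

$$P(t)\ge W(t)-h\ge(Z-h)\exp\int_0^tS^2.$$

Thus $R(t)\le\frac12R_0\exp(-\int_0^tS^2)$. So $R$ never reaches $R_0$, the solution exists for all time, and Lemma 1 gives exponential decay.

*Proof of 2.* We first steer the error to $|z|<h$. This already holds if $q=0$. Otherwise, choose $h'<h$ such that $|z(0)|<Z':=h'(1+q)/(1-q)$.

As long as $|z|\ge h$, take a leg to $\delta=-h'\operatorname{sgn}z$, unless already there, and then an arc. The quantity $z+\delta$ does not vanish on this leg. By (9), in the limit $g\to\infty$ the new value is

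$$z^+=-\operatorname{sgn}(z)\Big(\frac{|z|-h'}q-h'\Big).$$

The bracket exceeds $-h'$. Hence either $|z^+|<h$, or $Z'-|z^+|=(Z'-|z|)/q$. Since $q<1$, the first alternative occurs after finitely many steps. The same steps give $|z|<h$ for every sufficiently large $g$.

Fix such a $g$. Take a last leg through $\delta=-z$, continue slightly beyond it, and stop. The estimate escapes on this leg.

It remains to check that the escape survives smoothing. Let $\sigma$ be the sign of $a$ on the last leg. For small $\eta$, the smoothed motion has $\sigma a\ge V/2$ there, except during the first $\eta$ seconds. For large $\Lambda$, in the region $\sigma\hat\chi\ge\max(\Lambda,|y|)$ we then have

$$\sigma\dot{\hat\chi}\ge\tfrac V2\hat\chi^2-gV|\hat\chi|\ge\tfrac V4\hat\chi^2>gV(|\hat\chi|+\chi_{\max})\ge\tfrac d{dt}|y|.$$

So the region is invariant during the leg, and a solution in it escapes within time $4/(V\Lambda)$. For large $\Lambda$, the unsmoothed solution enters the interior of the region with more than that much of the leg remaining. By continuous dependence, so does the smoothed one for small $\eta$. ∎

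## V. Linear Velocity and Clamped Line Estimation

This section considers the cascade. The coefficients $a,b$ in (2) are now computed from a velocity estimate $\hat\nu$, and the clamp is used to prevent escape. We need only the following property of the first stage.

**Assumption 2.** The estimate $\hat\nu$ is continuous, and $\hat\nu-\nu\to0$.

Let

$$\rho=\frac{L_{\max}}{L_{\min}},\qquad A=\frac{L_{\min}+L_{\max}}{2\sqrt{L_{\min}L_{\max}}}=\frac{1+\rho}{2\sqrt\rho}.$$

We can now state the threshold for global convergence.

**Theorem 2.** *Fix $V$, $\zeta$ and $0<L_{\min}<L_{\max}$.*

1. *If $qA<1$, then for every depth range $[l_{\min},l_{\max}]\subset(L_{\min},L_{\max})$ there is $g_0$ with the following property. For $g\ge g_0$, under Assumptions 1 and 2, the error of the clamped observer tends to zero from every initial state allowed by the clamp.*
2. *If $qA>1$, then there is a depth range inside $(L_{\min},L_{\max})$ with the following property. For each sufficiently large $g$ there is an admissible motion, with $l$ and $s$ periodic and $\inf_t|b|>0$, along which the error fails to converge from every allowed initial state near $(\hat\tau,\hat\chi)=(\tau,1/L_{\max})$. This holds for $\hat\nu=\nu$, and for every $\hat\nu$ uniformly close enough to $\nu$.*

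Both parts use the identity

$$(\alpha+\tfrac12)^2+\rho(\tfrac12-\beta)^2=\alpha(1+\alpha)-\rho\beta(1-\beta)+\tfrac{1+\rho}4. \tag{10}$$

By the Cauchy–Schwarz inequality, $(1+\alpha-\beta)^2$ is at most $1+1/\rho$ times the left side. Hence

$$\alpha(1+\alpha)\le\rho\beta(1-\beta)\quad\Longrightarrow\quad\alpha-\beta\le A-1. \tag{11}$$

*Proof of 1.* Choose $A<Q_0<1/q$ and $R_0=2/L_{\min}$. In Sec. III-C, take $c_0$ so close to $1$ that also $(A-1)/c_0\le Q_0-1$. Take $g$ large enough for Lemma 2 and for $k>V/L_{\min}$.

*Removing the velocity error.* The estimate $\hat\chi$ is bounded, and $\tau-\hat\tau$ solves a stable linear equation with bounded input. So the solution is bounded and Lipschitz, and $p$ is bounded.

Suppose that $R(t_n)\ge\varepsilon>0$ with $t_n\to\infty$, and shift time by $t_n$. Along a subsequence, the motion and the solution converge locally uniformly by the Arzelà–Ascoli theorem, and $p$ converges weak-\* in $L^\infty$. Assumption 1 and the sign rules (3) pass to the limit. By Assumption 2, the limit is a bounded solution of (4) on the whole real line, with $R(0)>0$. Since a zero error remains zero, $R>0$ on $(-\infty,0]$.

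This solution satisfies $R\le R_0$. Indeed, $|x|\le1/L_{\min}$, so $R\ge R_0$ implies $c^2\le1/4$, and (5) gives

$$\dot R/R\le-3k/4+V/(2L_{\min})<0.$$

A value above $R_0$ would thus make $R$ unbounded in backward time. It follows that

$$P\ge\chi_{\min}^2/R_0\quad\text{on }(-\infty,0]. \tag{12}$$

*Finitely many crossings.* Suppose that some half-line $(-\infty,t_0]$ contains no crossing. Then Lemma 2(a) holds there with a fixed $\sigma$. By Lemma 1 and (12), $P-\sigma\delta\to-\infty$ as $t\to-\infty$, which is impossible.

*Infinitely many crossings.* Consider two consecutive crossings, and let $P$ and $P'$ be the values of $\chi^2/R$ at their starts, in chronological order. Let $\chi_1$ be the inverse depth at the start of the one of sign $-1$, and $\chi_2$ that at the start of the one of sign $+1$. Apply Lemma 2(b) on the first crossing and Lemma 2(a) in the following gap. For either order of the signs, this gives

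$$P'\ge QP-(\chi_1-\chi_2). \tag{13}$$

Let $M=\max(P,P')$, $\alpha=c_0\chi_1/M$ and $\beta=c_0\chi_2/M$. At the start of a crossing of sign $\sigma$, we have $\hat\chi=\chi-\sigma c_0R$. The clamp therefore forces

$$\chi_1(1+\alpha)\le1/L_{\min},\qquad \chi_2(1-\beta)\ge1/L_{\max}.$$

Thus $\alpha(1+\alpha)\le\rho\beta(1-\beta)$, and (11) yields

$$\chi_1-\chi_2\le(A-1)M/c_0\le(Q_0-1)M.$$

If $M=P$, then (13) gives $P'>P$, a contradiction. Hence $M=P'$, and (13) gives $P'\ge(Q/Q_0)P$. Going backward through infinitely many crossings, these values tend to zero, which contradicts (12).

*Proof of 2.* Here $\zeta<1$. Set

$$\alpha=\frac{\rho}{q(1+\rho)}-\frac12,\qquad \beta=\frac12-\frac1{q(1+\rho)}.$$

Then $\alpha>0$ and $\alpha-\beta=1/q-1>0$. The left side of (10) equals $\rho/(q^2(1+\rho))$, which is less than $(1+\rho)/4$ because $qA>1$. Hence $\alpha(1+\alpha)<\rho\beta(1-\beta)$, and in particular $0<\beta<1$.

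Define $M_0$ by $M_0\beta(1-\beta)=1/L_{\max}$. Then $M_0\alpha(1+\alpha)<1/L_{\min}$. For $M$ near $M_0$, take

$$\chi_{\min}=M\beta,\qquad\chi_{\max}=M\alpha.$$

This range lies strictly inside the clamp, and $Z^*=M+h$.

Let the camera repeat a cycle of four maneuvers: an arc at $l_{\max}$, a leg to $l_{\min}$, an arc there, and a leg back. We first study one cycle in the limit $g\to\infty$, starting from $\hat\chi=1/L_{\max}$ and $y=0$. The initial value of (8) is

$$z_0=\frac{\chi_{\min}^2}{\chi_{\min}-1/L_{\max}}+h.$$

For $M=M_0$, we have $z_0=Z^*$. By (9), the arcs send $Z^*$ to $-Z^*$ and back. During the first two maneuvers, $\hat\chi$ increases strictly to $M_0\alpha(1+\alpha)<1/L_{\min}$. During the last two, it decreases strictly to $1/L_{\max}$.

Now fix $M$ slightly larger than $M_0$. Then $\chi_{\min}-1/L_{\max}>M\beta^2$, so $z_0<Z^*$. The estimate still increases at first, and by continuity the clamp is inactive before the last leg. That leg starts with

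$$z=Z^*-(Z^*-z_0)/q^2<z_0.$$

Without the clamp, it would end with $\hat\chi<1/L_{\max}$. With the clamp, it ends with $\hat\chi=1/L_{\max}$.

This inequality is strict, and in the limit each leg sends $y$ to zero. So, for some small $\varepsilon<\chi_{\min}-1/L_{\max}$, the limiting cycle sends all of

$$B_\varepsilon=\{(\hat\chi,y):\ 0\le\hat\chi-1/L_{\max}\le\varepsilon,\ |y|\le\varepsilon\}$$

to the point $(1/L_{\max},0)$. The convergence as $g\to\infty$ is uniform on $B_\varepsilon$. For every large $g$, one cycle therefore maps $B_\varepsilon$ into $B_{\varepsilon/2}$.

Fix such a $g$. By continuous dependence, one cycle still maps $B_\varepsilon$ into itself after periodic smoothing with small $\eta$, and under any sufficiently small velocity error. Successive cycles differ only by a rotation about the line, which preserves $B_\varepsilon$. Thus a solution starting in $B_\varepsilon$ has $x\ge\chi_{\min}-1/L_{\max}-\varepsilon-O(\eta)>0$ at the start of every cycle. ∎

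## VI. Results

This section evaluates the thresholds. The numbers come from the formulas above and describe the high-gain limit.

Consider first the unclamped observer started at infinite depth, $\hat\chi(0)=0$. Then $z(0)=\bar\chi$, and the condition of Theorem 1 becomes $q\,l_{\max}/l_{\min}<1$. The condition of Theorem 2 is $qA<1$. Both have the form

$$\zeta>\zeta^*=\frac{\ln D}{\sqrt{\pi^2+\ln^2D}},$$

with $D=l_{\max}/l_{\min}$ and $D=A$, respectively.

The first experiments of [1] use $k_\tau=2\sqrt{k_\chi}$, that is, $\zeta=1/V$ in the units used there. With this tuning, each threshold is a critical speed $V^*=1/\zeta^*$. Table I lists some values.

**Table I.** Critical damping ratio and speed. The depth ratio is $l_{\max}/l_{\min}$ for the unclamped observer started at $\hat\chi=0$, and $L_{\max}/L_{\min}$ for the clamped cascade.

| Depth ratio | Unclamped $\zeta^*$ | Unclamped $V^*$ | Clamped $\zeta^*$ | Clamped $V^*$ |
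|---|---|---|---|---|
| 10 | 0.59 | 1.69 | 0.17 | 5.76 |
| 100 | 0.83 | 1.21 | 0.46 | 2.18 |
| 1000 | 0.91 | 1.10 | 0.66 | 1.51 |

As an example of Theorem 1, take the same tuning, depths between 1 and 10 m, and $V=2$ m/s. Then $q\approx0.163$ and $Z^*\approx0.625$. The safe initial errors $\hat l-l$ form the interval from about $-0.85$ m to about $13.3$ m. For an error strictly outside it, every sufficiently large gain admits a motion that causes escape.

## VII. Conclusions

We determined how far the guarantee of [1] extends at high gain when the camera may approach the lines. For the original observer, with the measured states initialized exactly, the boundary of the safe region is $|1/(\hat l-l)+\bar\chi|=h(1+q)/(1-q)$. For the clamped cascade, global convergence on all interior depth ranges holds when $qA<1$ and fails when $qA>1$. In both cases, a single gain serves all admissible motions, however weak their excitation.

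The counterexamples depend on the gain, and their accelerations and excitation constants are not uniform in it. They concern this observer and do not limit other designs such as [7], [8]. Future work includes the cases $|z(0)|=Z^*$ and $qA=1$, the exact regions at finite gain, and the effect of a prescribed acceleration bound.
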